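# Minimax rates for the combination of binary classifiers based on the circuits of the truth table

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training set seen through $m$ binary classifiers, or through any finite set of feature vectors, reduces to a truth table. This paper determines how well the optimal weights can be learned when nothing is assumed on the table or on the size of the weights. The answer depends on two numbers $\rho_1,\rho_2$ computed from the minimal linear relations between the columns. For the logistic loss, the minimax excess risk is of order $n^{-1/(2-\rho_2)}$, and the minimax regret is of order $T^{(1-\rho_2)/(2-\rho_2)}$ (of order $\ln T$ if $\rho_2=1$). For the exponential loss, the orders are $n^{-\rho_1}$ and $T^{1-\rho_1}$. This settles, for every fixed finite set of features, the question of McMahan and Streeter on online logistic regression: a regret $O(\mathrm{poly}(D)\ln T)$ on the ball of radius $D$ is achievable if and only if the features lie on linearly independent lines. With three binary classifiers the minimax regret is already of order $T^{1/3}$.

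## 1. Introduction

Logistic regression is often applied to features with finitely many values, such as indicator variables, pairs of players, or the outputs of a list of binary classifiers. Weights are chosen from past examples and evaluated on a new one. If the examples are independent, performance is measured by the excess risk after $n$ examples. If they are arbitrary, it is measured by the regret after $T$ rounds. In both cases the model may be misspecified.

For weights in a ball of radius $D$, gradient descent has regret $O(D\sqrt T)$ [18] and the online Newton step has regret $O(e^D\ln T)$ in fixed dimension [8]. McMahan and Streeter [12] obtained $O(\sqrt D+\ln T)$ for a single binary feature. They asked whether $O(\mathrm{poly}(D)\ln T)$ is possible in general and, failing this, for a bound which reduces to theirs in dimension one.

Hazan, Koren and Levy [9] gave a negative answer for a continuum of features. For $T=O(e^D)$ they proved the lower bounds $\Omega(D^{2/3}T^{1/3})$ in dimension one and $\Omega(\sqrt{DT})$ in dimension two. Their feature vectors change with $D$, and one of them has length at most $1/D$. This leaves open the case from which the question arose: binary features, or more generally a fixed finite set of features, beyond a single coordinate.

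Other works avoid the difficulty in two ways. Improper learners, whose predictions need not come from a weight vector chosen before the features are seen, obtain fast rates [7, 13]; precise asymptotics of this kind are known for categorical features [10]. Norm-free guarantees for empirical risk minimization also exist, with constants depending on the unknown distribution [16]. Here the learner must return weights, and the bounds must hold for all data.

The starting point is the work of Brossier and Lafitte [2]. They group the examples on which $m$ classifiers give the same pattern of correct and wrong answers, and they study the optimal weights as a function of the resulting **truth table**. For three classifiers, they solve the Euler equations along the single linear relation between the margins. They also use the addition of a constant to every entry to restore a point of minimum. They do not consider excess risk or regret. We show that both are governed by the minimal relations between columns, called circuits. Normalize each circuit so that its weights sum to one. Let $\rho_1$ be the smallest weight that occurs, and $\rho_2$ the smallest sum of two weights of one circuit. We obtain:

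- the minimax excess risk, up to constant factors, for the logistic and exponential losses and every finite set of features. It is attained by adding one example to each column of the table (Theorem 4.2);
- the minimax regret, up to constant factors, in the same generality (Theorem 4.3);
- a necessary and sufficient condition for the bound requested in [12] (Theorem 4.4). It fails for two $\{0,1\}$-valued features and for three binary classifiers;
- explicit exponents for up to four classifiers and for the Bradley–Terry model on any graph, and their asymptotics for many classifiers (Section 5).

Several tools are borrowed. The decomposition into circuits is classical [14], and $\rho_1,\rho_2$ are related to the circuit imbalance measures of linear programming [5]. The logistic lower bound adapts the mechanism of [9], in which two misclassified vectors create an almost flat direction. The online strategy is a form of Follow the Perturbed Leader [11], with a noise that grows with the counts, as dropout noise does [6]. The main new ingredient is a stability estimate for the point of minimum, valid uniformly over tables (Lemma 3.3 and Proposition 3.4).

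Section 2 defines tables and circuits. Section 3 proves the stability estimates, from which Section 4 derives the rates. Section 5 computes the exponents. The longer proofs are in the appendices.

## 2. Structure of the data

### 2.1. Notation and statement of the problem

An example with features $x\in\mathbb R^m$ and label $y\in\{-1,+1\}$ enters the loss only through $v=yx$. For classifiers $h_1,\dots,h_m$, the vector $v\in\{-1,+1\}^m$ records which of them are correct.

**Definition 2.1 (alphabet and table).** An *alphabet* is a finite set $V\subset\mathbb R^m\setminus\{0\}$ which spans $\mathbb R^m$ and satisfies $V=-V$. Its $N$ elements are called *columns*. A *table* is a vector $a\in\mathbb R_+^V$. The table of a list of examples counts the occurrences of each column.

Every finite set of features fits this definition: zero vectors do not affect the choice of the weights, and $\mathbb R^m$ can be replaced by the span of the features.

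We consider the losses $\phi(x)=\ln(1+e^{-x})$ (*logit*) and $\phi(x)=e^{-x}$ (*boost*). For $\beta\in\mathbb R^m$, put
$$X_v=v\cdot\beta,\qquad \mathbf C^a(\beta)=\sum_{v\in V}a_v\,\phi(X_v),\qquad \Phi(a)=\inf_\beta \mathbf C^a(\beta).$$
As an infimum of nonnegative linear forms, $\Phi$ is concave, nondecreasing and positively homogeneous. Moreover $\Phi(a+\tau\mathbf 1)\to\Phi(a)$ as $\tau\downarrow0$, where $\mathbf 1$ is the table of ones.

**Definition 2.2 (minimax excess risk and regret).** The minimax excess risk is
$$\mathcal E_n=\inf_{\hat\beta}\ \sup_\alpha\ \big[\mathbb E\,\mathbf C^\alpha(\hat\beta)-\Phi(\alpha)\big],$$
where $\alpha$ is a probability on $V$ and $\hat\beta\in\mathbb R^m$ is computed from $n$ independent examples of law $\alpha$. The minimax regret is
$$\mathcal R_T=\inf_{(\beta_t)}\ \sup_{v_1,\dots,v_T\in V}\Big[\sum_{t=1}^T\phi(v_t\cdot\beta_t)-\inf_\beta\sum_{t=1}^T\phi(v_t\cdot\beta)\Big],$$
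where $\beta_t$ is a function of $v_1,\dots,v_{t-1}$. We write $\mathcal R_{T,D}$ when both $\beta_t$ and $\beta$ are restricted to the Euclidean ball of radius $D$.

The lower bounds below also hold in expectation for randomized procedures. Throughout, $n,T\ge2$. The constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $V$.

### 2.2. The circuits of the truth table

**Definition 2.3 (circuit).** A *circuit* is a subset $Z\subset V$ whose convex hull contains $0$, and which is minimal for this property. Its *weights* are the numbers $c_v>0$ such that $\sum_{v\in Z}c_v=1$ and $\sum_{v\in Z}c_vv=0$.

Every linear relation $t$ on a circuit is a multiple of $c$. Otherwise some $c-\lambda t$ would be a nonzero nonnegative relation with smaller support. Hence the weights are unique, and any family $(X_v)_{v\in Z}$ with $\sum c_vX_v=0$ is the family of margins of some $\beta$ with $|\beta|\lesssim\max|X_v|$. Conversely, a set whose relations are spanned by one positive vector is a circuit.

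**Definition 2.4 (circuit indices).** Taking minima over all circuits $Z$ and all distinct $u,v\in Z$, let
$$\rho_1=\min c_u,\qquad \rho_2=\min\,(c_u+c_v).$$
We also put
$$K=\frac{1-\rho_2}{\rho_2},\qquad \theta=\frac K{2K+1}=\frac{1-\rho_2}{2-\rho_2}.$$

Each pair $\{v,-v\}$ is a circuit, so $\rho_1\le\frac12$. We have $\rho_2=1$ if and only if all circuits have two elements. Since $V=-V$, this means that the lines spanned by the columns are linearly independent.

### 2.3. An introductory example with three classifiers

For one or two classifiers the only circuits are the pairs. For three classifiers there are two more,
$$\{(+,+,+),\ (+,-,-),\ (-,+,-),\ (-,-,+)\}$$
and its opposite, with all weights equal to $\frac14$. These are the two supports of size four for which [2] finds a unique point of minimum. Thus $\rho_1=\frac14$ and $\rho_2=\frac12$.

Here is an informal account of the logit exponent; Proposition 4.1 makes it rigorous. Give proportions close to $\frac12$ to two columns of this circuit, and a small proportion $\epsilon$ to the other two. At the point of minimum, the frequent columns have margins near $\ln(1/\epsilon)$. The relation then forces margins near $-\ln(1/\epsilon)$ on the rare columns, where the loss is almost linear. Raising one rare margin while lowering the other meets a curvature of order only $\epsilon^2$. The slope in that direction is known up to $\sqrt{\epsilon/n}$. These two quantities agree for $\epsilon=n^{-1/3}$, which gives an excess risk of order $n^{-2/3}$.

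## 3. Stability of the point of minimum

### 3.1. Positive tables

Assume that all entries of $a$ are positive. Then $\mathbf C^a$ is infinite at infinity and has a positive definite Hessian
$$H=\sum_v a_v\,\phi''(X_v)\,vv^\top .$$
It has a unique point of minimum $\beta(a)$, which is smooth in $a$. At this point put $g_v(a)=\phi(X_v)$ and $w_v=-\phi'(X_v)>0$. The Euler equation and the envelope theorem give
$$\sum_v a_vw_v\,v=0,\qquad \frac{\partial\Phi}{\partial a_v}=g_v. \tag{3.1}$$
Differentiating the first identity yields $H\,\partial\beta/\partial a_u=w_uu$, hence
$$q_u:=-\frac{\partial g_u}{\partial a_u}=w_u^2\,u^\top H^{-1}u\ \ge 0 .$$
By the Cauchy–Schwarz inequality, every representation $u=\sum_v t_vv$ gives
$$q_u\le w_u^2\sum_v\frac{t_v^2}{a_v\,\phi''(X_v)}. \tag{3.2}$$
The next lemma selects a circuit along which to use this bound.

**Lemma 3.1 (heavy circuit).** *There exist $\gamma,\kappa\in(0,1]$, depending only on $V$, with the following property. If $r\in\mathbb R_+^V$, $r_u>0$ and $|\sum_v r_vv|\le\gamma r_u$, then $u$ belongs to a circuit $Z$ such that $r_v\ge\kappa r_u$ for all $v\in Z$.*

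*Proof.* While the support of $r$ contains a circuit, subtract the largest multiple of its weight vector which keeps all entries nonnegative. After at most $N$ steps we have $r=\sum_i\lambda_ic^i+r'$, where the convex hull of the support of $r'$ does not contain $0$.

Choose $\gamma\in(0,1]$ such that $2\gamma\le\operatorname{dist}(0,\operatorname{conv}S)$ for every nonempty $S\subset V$ with $0\notin\operatorname{conv}S$. Then
$$2\gamma r'_u\le\Big|\sum_v r'_vv\Big|=\Big|\sum_v r_vv\Big|\le\gamma r_u .$$
So $\lambda_ic^i_u\ge r_u/(2N)$ for some $i$. On the corresponding circuit, $r_v\ge\lambda_i\rho_1\ge\rho_1r_u/(2N)$. Take $\kappa=\rho_1/(2N)$. ∎

By (3.1), the lemma applies to $r_v=a_vw_v$ and to every column $u$.

### 3.2. The boost loss

**Lemma 3.2.** *For boost, if all entries of $a$ lie in $(0,M]$, then*
$$g_u\lesssim (M/a_u)^{1-\rho_1},\qquad q_u\le g_u/a_u .$$

*Proof.* Here $w_v=\phi''(X_v)=g_v$. The second bound is (3.2) for the representation $u=u$. On the circuit of Lemma 3.1 we have $\prod_{v\in Z} g_v^{c_v}=1$, so
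$$\kappa a_ug_u\le\prod_{v\in Z}(a_vg_v)^{c_v}=\prod_{v\in Z}a_v^{c_v}\le a_u^{c_u}M^{1-c_u}.$$
The first bound follows from $c_u\ge\rho_1$. ∎

### 3.3. The logit loss

For logit, $q_u$ can be much larger than $1/a_u$. However, the extra factor decays exponentially as $g_u$ moves away from one particular value. This is what removes all logarithmic factors from the final rates.

**Lemma 3.3.** *For logit, assume that all entries of $a$ lie in $(0,M]$ and that $a_u\ge s>0$. Put $\Lambda=\ln\frac{2M}{\kappa s}$. Then $-X_u\le\Lambda/\rho_1$, $g_u\lesssim\Lambda$, and*
$$q_u\lesssim\frac1s\Big(1+e^{K\Lambda-\rho_1|g_u-K\Lambda|}\Big). \tag{3.3}$$

*Proof.* We have $\Lambda\ge\ln2$ and $w_v=1/(1+e^{X_v})$. With $r_v=a_vw_v$,
$$a_v\,\phi''(X_v)=\frac{r_v}{1+e^{-X_v}} .$$
If $X_u\ge0$, then $g_u\le\ln2$, and (3.2) with $u=u$ gives $q_u\le e^{-X_u}/a_u\le1/s$. All three claims hold.

Assume now $X_u<0$, so that $r_u\ge s/2$ and $|g_u+X_u|\le\ln2$. Let $Z$ be given by Lemma 3.1. For $v\in Z$ we have $Me^{-X_v}\ge r_v\ge\kappa s/2$, and therefore
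$$X_v\le\Lambda,\qquad \frac1{a_v\,\phi''(X_v)}\lesssim\frac{1+e^{-X_v}}s. \tag{3.4}$$
The relation $\sum_Z c_vX_v=0$ gives $-c_uX_u\le\Lambda$, which proves the first two claims.

For the third, put $z=-X_u-K\Lambda$.

- If $z\le0$, then (3.2) with $u=u$ gives $q_u\lesssim(1+e^{K\Lambda-|z|})/s$.
- If $z>0$, take any $v\in Z\setminus\{u\}$ and put $\sigma=c_u+c_v\ge\rho_2$. The relation and (3.4) give
$$-c_uX_u-c_vX_v\le(1-\sigma)\Lambda\le K\sigma\Lambda .$$
Hence $-X_v\le K\Lambda-(c_u/c_v)z\le K\Lambda-\rho_1z$. Using $u=-\sum_{v\in Z\setminus\{u\}}(c_v/c_u)\,v$ in (3.2), we get $q_u\lesssim(1+e^{K\Lambda-\rho_1z})/s$.

Since $z$ differs from $g_u-K\Lambda$ by at most $\ln2$, both cases give (3.3). ∎

**Proposition 3.4 (variation along one entry).** *For logit, fix all entries except $a_u$ in $(0,M]$. Let $a_u$ run through $[s,s+h]\subset(0,M]$, where $h\le6s$. Then $g_u$ is nonincreasing, and its total variation $\omega$ satisfies*
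$$\omega\lesssim\ln\Big(1+\frac hs\Big(\frac Ms\Big)^K\Big).$$

*Proof.* Put $A=e^{K\Lambda}$, so that $1\le A\lesssim(M/s)^K$. The values of $g_u$ form an interval $I$ of length $\omega$. By (3.3) and a change of variable,
$$\int_I\frac{dg}{1+Ae^{-\rho_1|g-K\Lambda|}}\le\delta:=C\,\frac hs .$$
At least half of $I$ lies at distance at least $\omega/4$ from $K\Lambda$. Hence
$$\omega\le2\delta\,\big(1+Ae^{-\rho_1\omega/4}\big). \tag{3.5}$$
If $Ae^{-\rho_1\omega/4}\le1$, then $\omega\le4\delta\lesssim\ln(1+\delta)$, because $\delta\lesssim1$. Otherwise $y=\rho_1\omega/4$ satisfies $e^y-1\le ye^y\le\delta A$. In both cases $\omega\lesssim\ln(1+\delta A)$. We conclude with $\ln(1+Cx)\le C\ln(1+x)$, valid for $C\ge1$. ∎

**Corollary 3.5 (cost of regularizing the table).** *Let $b\in[0,n]^V$. Then $\Phi(b+\mathbf 1)-\Phi(b)\lesssim\ln n$ for logit, and $\Phi(b+\mathbf 1)-\Phi(b)\lesssim n^{1-\rho_1}$ for boost.*

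*Proof.* The difference equals $\int_0^1\sum_vg_v(b+\tau\mathbf 1)\,d\tau$. By Lemmas 3.3 and 3.2, the integrand is $\lesssim\ln(n/\tau)$ for logit and $\lesssim(n/\tau)^{1-\rho_1}$ for boost. ∎

## 4. The optimal rates

### 4.1. Excess risk

For the lower bound we choose the margins first, and deduce the table from the Euler equation.

**Proposition 4.1 (two indistinguishable tables).** *For each loss and each $n$, there exist two probabilities on $V$ with the following properties.*

1. *Both risks have a point of minimum of norm $\lesssim\ln n$.*
2. *Every estimator based on $n$ examples has, under one of them, an expected excess risk $\gtrsim n^{-1/(2-\rho_2)}$ for logit, and $\gtrsim n^{-\rho_1}$ for boost.*

*Proof.* We may assume $n$ large, since an estimator can ignore part of its sample.

Let $Z$ be a circuit and let $X=(X_v)_{v\in Z}$ satisfy $\sum c_vX_v=0$. Define $a_v=c_v/|\phi'(X_v)|$ on $Z$, $a_v=0$ elsewhere, and $\alpha=a/\|a\|_1$. Any vector with margins $X$ on $Z$ solves the Euler equation, so it minimizes $\mathbf C^\alpha$. Consequently, for every $\beta$,
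$$\mathbf C^\alpha(\beta)-\Phi(\alpha)=\sum_{v\in Z}\alpha_v\,B(v\cdot\beta,X_v),$$
where $B(x,x')=\phi(x)-\phi(x')-\phi'(x')(x-x')\ge0$.

Let $a',\alpha'$ be built in the same way from $X'$, and suppose that $\ell=|X_u-X'_u|\le1$ for some $u\in Z$. The number $u\cdot\beta$ is at distance at least $\ell/2$ from $X_u$ or from $X'_u$. Moreover $B(x,x')$ increases as $x$ moves away from $x'$, and $|\phi'''|\le\phi''$ for both losses. So the two excess risks of any $\beta$ sum to at least some
$$\delta\gtrsim\min(\alpha_u,\alpha'_u)\,\ell^2\,\phi''(X_u).$$

Put $d^2=\sum_v(\sqrt{\alpha_v}-\sqrt{\alpha'_v})^2$, and let $P,P'$ be the two laws of the sample. By Le Cam's inequality [17, Chapter 2], the two expected excess risks of an estimator sum to at least
$$\delta\sum\min(P,P')\ge\frac\delta2\Big(\sum\sqrt{PP'}\Big)^2=\frac\delta2\Big(1-\frac{d^2}2\Big)^{2n}.$$
This is $\gtrsim\delta$ when $d^2\lesssim1/n$. To bound $d$ we use $d^2\le4\sum_v(\sqrt{a_v}-\sqrt{a'_v})^2/\|a\|_1$, which remains valid when $a$ and $a'$ are rescaled separately.

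*Logit, $\rho_2<1$.* Choose $Z$ and $u,u'\in Z$ with $c_u+c_{u'}=\rho_2$, and put $L=\ln n/(2K+1)$. Take $X_u=X_{u'}=-KL$, and $X_v=L$ on the other elements of $Z$. Let $X'$ differ from $X$ only by
$$X'_u=X_u+c_{u'},\qquad X'_{u'}=X_{u'}-c_u .$$
Here $a_v=c_v(1+e^{X_v})$, so both tables have mass $\asymp e^L$. They differ only at $u$ and $u'$, where the entries are $\asymp1$ and the differences are $\lesssim e^{-KL}$. Hence
$$d^2\lesssim e^{-(2K+1)L}=\frac1n,\qquad \delta\gtrsim e^{-L}e^{-KL}=n^{-1/(2-\rho_2)}.$$

*Logit, $\rho_2=1$.* Take $Z=\{u,-u\}$, $X_u=0$ and $X'_u=n^{-1/2}$. Then $d^2\lesssim1/n$ and $\delta\gtrsim1/n$.

*Boost.* Choose $Z$ and $u'\in Z$ with $c_{u'}=\rho_1$, and put $L=\rho_1\ln n$. Take $X_v=L$ for $v\ne u'$ and $X_{u'}=-L(1-\rho_1)/\rho_1$. Define $X'$ in the same way with $L+1$. After division by $e^L$ and $e^{L+1}$ respectively, both tables equal $c_v$ at $v\neq u'$ and are at most $1/n$ at $u'$. So $d^2\lesssim1/n$, and any $u\in Z\setminus\{u'\}$ gives $\delta\gtrsim e^{-L}=n^{-\rho_1}$.

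In all cases the prescribed margins are $\lesssim\ln n$ in absolute value, which gives the first property. ∎

**Theorem 4.2 (minimax excess risk).** *For every alphabet,*
$$\mathcal E_n\asymp n^{-1/(2-\rho_2)}\ \ \text{for logit},\qquad \mathcal E_n\asymp n^{-\rho_1}\ \ \text{for boost}.$$
*Both rates are attained by $\hat\beta=\beta(b+\mathbf 1)$, where $b$ is the table of the sample.*

The lower bounds are Proposition 4.1. The upper bounds are proved in Appendix A.

The estimator has no tuning parameter and does not use $\rho_1$ or $\rho_2$. For three classifiers and logit, it is given in closed form by the formulae of [2].

### 4.2. Regret

**Theorem 4.3 (minimax regret).** *For every alphabet:*

1. *for logit with $\rho_2<1$, $\ \mathcal R_T\asymp T^{\theta}$, where $\theta=(1-\rho_2)/(2-\rho_2)$;*
2. *for logit with $\rho_2=1$, $\ \mathcal R_T\asymp\ln T$;*
3. *for boost, $\ \mathcal R_T\asymp T^{1-\rho_1}$.*

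*The upper bounds are attained by deterministic strategies which do not depend on $T$.*

*Proof.* Let $b_t$ be the table of $v_1,\dots,v_t$.

*Lower bounds.* We use the online-to-batch argument [3]. Draw $v_1,\dots,v_T$ independently from a probability $\alpha$ of Proposition 4.1, with $n=T$ and point of minimum $\beta^\star$. Put $\bar\beta=\frac1T\sum_t\beta_t$. By convexity,
$$\mathbb E\sum_{t=1}^T\big[\phi(v_t\cdot\beta_t)-\phi(v_t\cdot\beta^\star)\big]\ge T\big[\mathbb E\,\mathbf C^\alpha(\bar\beta)-\Phi(\alpha)\big]. \tag{4.1}$$
This gives the lower bounds in items 1 and 3. For item 2, restrict the examples to a pair $\{u,-u\}$. The game becomes the prediction of a binary sequence under logarithmic loss against constant probabilities, whose minimax regret is $\frac12\ln T+O(1)$ [4, Chapter 9].

*Upper bound for boost.* Play $\beta_t=\beta(b_{t-1}+\mathbf 1)$, and put $p=1-\rho_1\ge\frac12$. If $u=v_t$ occurs for the $j$-th time, then (3.1) and Lemma 3.2 give
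$$g_u(b_{t-1}+\mathbf 1)-\big[\Phi(b_t+\mathbf 1)-\Phi(b_{t-1}+\mathbf 1)\big]\lesssim T^pj^{-1-p}.$$
Summing over $t$ and applying Corollary 3.5, we obtain a regret $\lesssim T^p$.

*Upper bound for logit.* For an integer $k\ge0$ and $x\in[-1,1]$, put
$$f_k(x)=k+1+x\sqrt k\ \in\ \big[\tfrac12(k+1),\tfrac32(k+1)\big].$$
Let $\xi$ be uniform on $[-1,1]^V$, and let $\tilde a_t$ be the table with entries $f_{b_{t,v}}(\xi_v)$. For $t\le T$ these entries lie in $[\frac12,3T]$. The strategy is
$$\beta_t=\mathbb E_\xi\,\beta(\tilde a_{t-1}). \tag{4.2}$$

Fix a round $t$. Put $u=v_t$, $k=b_{t-1,u}$ and $j=k+1$. By convexity, $\phi(u\cdot\beta_t)\le\mathbb E\,g_u(\tilde a_{t-1})$.

Condition on $(\xi_v)_{v\ne u}$ and regard $g_u$ as a function of the entry $a_u$ on $J=[f_k(-1),f_{k+1}(1)]$. This interval contains $f_k(\xi_u)$ and $f_{k+1}(\xi_u)$. Its left end is at least $j/2$ and its length is at most $3\sqrt j$. Let $G$ be $g_u$ minus its value at the right end of $J$. By Proposition 3.4, $G$ is nonincreasing and
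$$0\le G\le\omega_j:=C\ln\big(1+T^Kj^{-K-1/2}\big).$$

Put $\epsilon=\sqrt{k+1}-\sqrt k\le j^{-1/2}$. The increment $f_{k+1}(\xi_u)-f_k(\xi_u)=1+\epsilon\xi_u$ has mean $1$ and is at least $1-\epsilon\ge0$. Using (3.1) and taking expectations over $\xi_u$,
$$
\begin{aligned}
\mathbb E\big[g_u(\tilde a_{t-1})-\Phi(\tilde a_t)+\Phi(\tilde a_{t-1})\big]
&=\mathbb E\Big[G(f_k(\xi_u))-\int_{f_k(\xi_u)}^{f_{k+1}(\xi_u)}G\Big]\\
&\le\mathbb E\,G(f_k(\xi_u))-(1-\epsilon)\,\mathbb E\,G(f_{k+1}(\xi_u)).
\end{aligned}
$$
The two arguments of $G$ are uniform on intervals of lengths $2\sqrt k$ and $2\sqrt{k+1}$, which overlap on a length $\sqrt k+\sqrt{k+1}-1$. The total variation distance between their laws is therefore $(1+\epsilon)/(2\sqrt j)\le j^{-1/2}$, also when $k=0$. The last display is thus at most $2\omega_j/\sqrt j$.

We now sum over $t$. Each couple $(u,j)$ occurs at most once. By concavity and Corollary 3.5,
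$$\mathbb E\,\Phi(\tilde a_T)\le\Phi(b_T+\mathbf 1)\le\Phi(b_T)+C\ln T .$$
Since $\Phi(\tilde a_0)\ge0$, the regret is
$$\lesssim\ \ln T+\sum_{j=1}^Tj^{-1/2}\ln\big(1+T^Kj^{-K-1/2}\big). \tag{4.3}$$
If $K=0$, the sum is at most $\sum_{j\le T}1/j$. If $K>0$, compare it with an integral and substitute $j=T^{2\theta}y$. It is then at most
$$T^\theta\int_0^\infty y^{-1/2}\ln\big(1+y^{-K-1/2}\big)\,dy,$$
and this integral is finite. ∎

### 4.3. Bounded weights and the question of McMahan and Streeter

**Theorem 4.4.** *Consider the logit loss. There exists $C_0$, depending only on $V$, such that the following holds for all $D>0$ and $T\ge2$.*

1. *If $\rho_2=1$, then $\mathcal R_{T,D}\lesssim(1+D)\ln T$.*
2. *If $\rho_2<1$, then $\mathcal R_{T,D}\lesssim T^\theta$. If moreover $D\ge C_0\ln T$, then $\mathcal R_{T,D}\asymp T^\theta$.*

*In particular, a regret $O(\mathrm{poly}(D)\ln T)$ is achievable on $V$ if and only if $V$ is contained in a union of linearly independent lines.*

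*Proof.* By Lemma 3.3 with $s=\frac12$ and $M=3T$, and because $V=-V$ spans $\mathbb R^m$, the vectors (4.2) have norm $\lesssim\ln T$. So does the comparator $\beta^\star$ in (4.1). For $C_0$ large and $D\ge C_0\ln T$, all these vectors lie in the ball, and the claims follow from the proof of Theorem 4.3. The upper bounds for smaller $D$ are proved in Appendix B.

For the last statement, when $\rho_2<1$ take $D=C_0\ln T$. A bound $\mathrm{poly}(D)\ln T$ would then be polylogarithmic in $T$, contradicting item 2. ∎

**Remark 4.5.** The same choice of $D$ shows more. When $\rho_2<1$, any bound of the form $F(D)\ln T$ requires $F(D)\gtrsim e^{\theta D/C_0}/D$ for large $D$. An exponential factor, as in [8], is therefore unavoidable even for binary features in dimension two.

## 5. The exponents for binary classifiers and other alphabets

**Proposition 5.1.** *The circuit indices, and hence the rates, take the following values.*

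| Features | $\rho_1$ | $\rho_2$ | logit $\mathcal R_T$ | logit $\mathcal E_n$ | boost $\mathcal E_n$ |
|---|---|---|---|---|---|
| 1 or 2 classifiers | $1/2$ | $1$ | $\ln T$ | $n^{-1}$ | $n^{-1/2}$ |
| 3 classifiers | $1/4$ | $1/2$ | $T^{1/3}$ | $n^{-2/3}$ | $n^{-1/4}$ |
| 4 classifiers | $1/6$ | $1/3$ | $T^{2/5}$ | $n^{-3/5}$ | $n^{-1/6}$ |
| $\{0,1\}^2$ | $1/3$ | $2/3$ | $T^{1/4}$ | $n^{-3/4}$ | $n^{-1/3}$ |
| $\{-1,0,1\}^2$ | $1/4$ | $1/2$ | $T^{1/3}$ | $n^{-2/3}$ | $n^{-1/4}$ |

*For $m$ classifiers, that is $V=\{-1,+1\}^m$, and for $i=1,2$,*
$$\ln(1/\rho_i)=\tfrac m2\ln m+O(m),$$
*with an absolute implied constant.*

The proof is in Appendix C. Since $\frac12-\theta=\rho_2/(4-2\rho_2)$, the logit regret exponent is smaller than $\frac12$ for every $m$, but it approaches $\frac12$ faster than exponentially.

Paired comparisons provide another example. In the Bradley–Terry model on a graph, a win of player $i$ over a neighbour $j$ is the column $e_i-e_j$. The Elo rating is online gradient descent for the corresponding logit loss, which gives it a regret bound of order $\sqrt T$ under misspecification [15].

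**Corollary 5.2 (paired comparisons).** *Consider the Bradley–Terry model on a graph with at least one edge. If the graph is a forest, then $\mathcal R_T\asymp\ln T$ and $\mathcal E_n\asymp1/n$. If its longest cycle has length $L\ge3$, then*
$$\mathcal R_T\asymp T^{\frac{L-2}{2L-2}},\qquad \mathcal E_n\asymp n^{-\frac{L}{2L-2}} .$$

*Proof.* A nonnegative relation between the vectors $e_i-e_j$ is a circulation. The circuits are therefore the pairs and the oriented cycles, each with equal weights. So $\rho_2=1$ for a forest and $\rho_2=2/L$ otherwise. ∎

## 6. Conclusions and perspectives

Viewing the optimal weights as a function of the truth table turns learning into a question about the sensitivity of this function to one entry. For logit and boost, the worst case is carried by a single circuit. This gives three results for every finite set of features:

- the minimax excess risk, attained by regularizing the table;
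- the minimax regret, whose exponent for logit is always below $\frac12$;
- the exact condition under which the logarithmic bound of [12] extends beyond one binary feature.

The constants depend on the alphabet. They have not been optimized and may be very large for many classifiers, and no claim is made on the cost of computing the average (4.2). When $D<C_0\ln T$, Theorem 4.4 gives only upper bounds. The exact order in that range, and the extension to more than two classes, remain to be studied.

## References

[1] N. Alon and V. H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *J. Combin. Theory Ser. A* 79 (1997), 133–160.

[2] J.-M. Brossier and O. Lafitte, Analytical study of the optimal combination of binary classifiers based on classifiers-induced partitioning of the training set, arXiv:2607.14889, 2026.

[3] N. Cesa-Bianchi, A. Conconi and C. Gentile, On the generalization ability of on-line learning algorithms, *IEEE Trans. Inform. Theory* 50 (2004), 2050–2057.

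[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[5] F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, in *Surveys in Combinatorics 2022*, Cambridge University Press, 2022.

[6] T. van Erven, W. Kotłowski and M. K. Warmuth, Follow the leader with dropout perturbations, COLT, 2014.

[7] D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan, Logistic regression: the importance of being improper, COLT, 2018.

[8] E. Hazan, A. Agarwal and S. Kale, Logarithmic regret algorithms for online convex optimization, *Machine Learning* 69 (2007), 169–192.

[9] E. Hazan, T. Koren and K. Y. Levy, Logistic regression: tight bounds for stochastic and online optimization, COLT, 2014; arXiv:1405.3843.

[10] P. Jacquet, G. I. Shamir and W. Szpankowski, Precise minimax regret for logistic regression with categorical feature values, ALT, 2021.

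[11] A. Kalai and S. Vempala, Efficient algorithms for online decision problems, *J. Comput. System Sci.* 71 (2005), 291–307.

[12] H. B. McMahan and M. Streeter, Open problem: better bounds for online logistic regression, COLT, PMLR 23 (2012), 44.1–44.3.

[13] J. Mourtada and S. Gaïffas, An improper estimator with optimal excess risk in misspecified density estimation and logistic regression, *J. Mach. Learn. Res.* 23 (2022).

[14] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969.

[15] S. Tang, Y. Wang and C. Jin, Is Elo rating reliable? A study under model misspecification, arXiv:2502.10985, 2025.

[16] M. Telgarsky, M. Dudík and R. Schapire, Convex risk minimization and conditional probability estimation, COLT, 2015.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

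[18] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML, 2003.

## Appendix A. Proof of the upper bounds of Theorem 4.2

Let $\alpha$ be the law of the examples, $b$ the table of the sample and $\hat\beta=\beta(b+\mathbf 1)$.

### Boost, and logit with $\rho_2=1$

By Lemmas 3.2 and 3.3, for entries in $(0,M]$,
$$q_u\lesssim M^pa_u^{-1-p}, \tag{A.1}$$
with $p=1-\rho_1$ for boost and $p=0$ for logit. We use the standard leave-one-out argument (see for instance [13]).

Draw one more example $v'$, and let $b'$ be the table of all $n+1$ examples. Since $b_v$ is binomial, $\alpha_v\,\mathbb E\,(b_v+1)^{-1}\le1/(n+1)$. Hence (A.1) gives
$$\mathbb E\,\mathbf C^\alpha(\hat\beta)=\mathbb E\,g_{v'}(b+\mathbf 1)\le\mathbb E\,g_{v'}(b'+\mathbf 1)+Cn^{p-1}.$$
Put $\psi(\tau)=\Phi(b'+\tau\mathbf 1)$. By exchangeability,
$$(n+1)\,\mathbb E\,g_{v'}(b'+\mathbf 1)=\mathbb E\sum_vb'_v\,g_v(b'+\mathbf 1)=\mathbb E\big[\psi(1)-\psi'(1)\big].$$
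The matrix $-\nabla^2\Phi$ is positive semidefinite with diagonal $(q_v)$. So $-\psi''(\tau)\le N\sum_vq_v\lesssim n^p\tau^{-1-p}$ on $(0,1]$. As $p<1$,
$$\psi(1)-\psi'(1)-\psi(0)=\int_0^1\tau\,\big(-\psi''(\tau)\big)\,d\tau\lesssim n^p .$$
Finally, $\mathbb E\,\psi(0)=\mathbb E\,\Phi(b')\le(n+1)\Phi(\alpha)$ by concavity. The excess risk is therefore $\lesssim n^{p-1}$, as claimed.

### Logit with $\rho_2<1$

Put $\hat a=b+\mathbf 1$, $a=n\alpha+\mathbf 1$ and $\Delta=a-\hat a$, so that $\mathbb E\,\Delta_v^2\le a_v$. The function
$$F(x)=\sum_vx_v\,g_v(\hat a)-\Phi(x)$$
is convex, vanishes at $\hat a$, and has partial derivatives $g_v(\hat a)-g_v(x)$. By Lemma 3.3, these derivatives are $\lesssim\ln n$ in absolute value on $[1,n+1]^V$. By Corollary 3.5,
$$n\big[\mathbf C^\alpha(\hat\beta)-\Phi(\alpha)\big]\le\mathbf C^a(\hat\beta)-\Phi(n\alpha)\le F(a)+C\ln n. \tag{A.2}$$

Let $S=\{v:2N|\Delta_v|\le\hat a_v\}$, and let $e_v$ be the table with a single entry $1$ at $v$. We use the bound on the derivatives for the entries outside $S$, and then convexity:
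$$F(a)\le C\ln n\sum_{v\notin S}|\Delta_v|+\frac1N\sum_{v\in S}F(\hat a+N\Delta_ve_v). \tag{A.3}$$

For $v\notin S$ we have $a_v\le(2N+1)|\Delta_v|$, hence $|\Delta_v|\le(2N+1)\Delta_v^2/a_v$. The first term of (A.3) thus has expectation $\lesssim\ln n$.

For $v\in S$, apply Proposition 3.4 to the segment from $\hat a$ to $\hat a+N\Delta_ve_v$. Its parameters satisfy $s\ge\hat a_v/2\ge a_v/3$ and $h=N|\Delta_v|\le s$, and we may take $M=3n$. Put $\eta=1/(2K+1)$. Since $\ln(1+x)\le x^\eta/\eta$,
$$F(\hat a+N\Delta_ve_v)\lesssim|\Delta_v|\ln\big(1+|\Delta_v|\,n^Ka_v^{-K-1}\big)\lesssim n^{K\eta}\,|\Delta_v|^{1+\eta}\,a_v^{-(K+1)\eta}.$$
Now $K\eta=\theta$, and by Jensen's inequality
$$\mathbb E\,|\Delta_v|^{1+\eta}\le a_v^{(1+\eta)/2}=a_v^{(K+1)\eta}.$$
The second term of (A.3) thus has expectation $\lesssim n^\theta$.

Since $\theta>0$, (A.2) gives an expected excess risk $\lesssim n^{\theta-1}=n^{-1/(2-\rho_2)}$. ∎

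## Appendix B. Proof of the upper bounds of Theorem 4.4

In this appendix, $\Phi$, $\beta(a)$, $g_v$, $w_v$ and $H$ refer to minimization over the ball of radius $D$. On this ball, $\mathbf C^a$ is strongly convex, locally uniformly in the positive table $a$. Hence $\beta(a)$ is unique and locally Lipschitz. The function $\Phi$ is still concave, with $\partial\Phi/\partial a_v=g_v$. The Euler equation becomes
$$\sum_va_vw_v\,v=\mu\beta,\qquad \mu\ge0,\qquad \mu\,(D-|\beta|)=0 .$$
The multiplier $\mu=D^{-2}\,\beta\cdot\sum_va_vw_vv$ is also locally Lipschitz.

Let only $a_u$ vary. For almost every value of $a_u$, the derivatives $\beta'$ and $\mu'$ exist and satisfy
$$w_uu=(H+\mu I)\beta'+\mu'\beta .$$
We have $\mu'\,\beta\cdot\beta'=0$. Indeed, if $\mu>0$ then $|\beta|$ is locally constant, and if $\mu=0$ then $\mu$ is at a minimum. So $w_u\,u\cdot\beta'=\beta'^\top(H+\mu I)\beta'$, and the Cauchy–Schwarz inequality gives
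$$0\le q_u=w_u\,u\cdot\beta'\le w_u^2\,u^\top(H+\mu I)^{-1}u .$$
In particular (3.2) still holds. There are two cases.

- If $\mu D\le\gamma a_uw_u$, then Lemma 3.1 applies to $r_v=a_vw_v$, and the proof of (3.3) is unchanged.
- Otherwise, $q_u\le w_u^2|u|^2/\mu\lesssim D/a_u$.

Thus (3.3) holds almost everywhere with the term $1$ replaced by $1+D$. The same replacement in (3.5) gives, under the hypotheses of Proposition 3.4,
$$\omega\lesssim(1+D)\frac hs+\ln\Big(1+\frac hs\Big(\frac Ms\Big)^K\Big).$$

Now use the strategy (4.2) with the constrained point of minimum. It stays in the ball by convexity. In the proof of Theorem 4.3, $\omega_j$ increases by at most $C(1+D)/\sqrt j$. Corollary 3.5 is replaced by $\Phi(b_T+\mathbf 1)-\Phi(b_T)\lesssim1+D$, which holds because all losses are $\lesssim1+D$ on the ball. The bound (4.3) therefore increases by at most $C(1+D)\ln T$.

This proves item 1. If $\rho_2<1$ and $D<C_0\ln T$, the additional term is $\lesssim\ln^2T\lesssim T^\theta$, which proves item 2. ∎

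## Appendix C. Proof of Proposition 5.1

*Two features.* A circuit in the plane has at most three elements. For $\{0,1\}^2$, the circuits of size three have weights proportional to $(1,1,1)$. For $\{-1,0,1\}^2$ the pattern $(2,1,1)$ also occurs, from the two diagonals and one axis, and there is no other.

*At most four classifiers.* A circuit of size $k$ in $\{-1,+1\}^m$ has rank $k-1\le m$. By Cramer's rule, its weights are proportional to the absolute values of $k$ nonzero determinants of sign matrices of order $k-1$. These determinants are multiples of $2^{k-2}$, and are at most $(k-1)^{(k-1)/2}$ by Hadamard's inequality. For $k\le4$ the weights are therefore equal. With Section 2.3, this settles $m\le3$.

For $k=5$, the weights are proportional to integers in $\{1,2\}$, at least one of which is $1$. Reading the relation modulo $2$ in one coordinate shows that the number of ones is even. The pattern $(2,2,2,1,1)$ would give $v_4+v_5=-2(v_1+v_2+v_3)$. The right side has no zero coordinate, so $v_4=v_5$, which is impossible. The pattern $(2,1,1,1,1)$ is realized by $(+,+,+,+)$ and the four vectors with exactly one plus sign. Hence $\rho_1=\frac16$ and $\rho_2=\frac13$ for $m=4$.

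*Many classifiers.* Write $\rho_i(m)$ for the indices of $\{-1,+1\}^m$. The determinant bound above gives
$$\rho_2(m)\ge\rho_1(m)\ge\frac1{(m+1)\,m^{m/2}} .$$

For the converse we use the following theorem of Alon and Vũ [1]. For some absolute constant $C_1$ and every $m$, there is an invertible $m\times m$ matrix $P$ with entries $\pm1$ whose inverse has an entry of absolute value at least $\chi=m^{m/2}C_1^{-m}$.

Suppose that this entry lies in $P^{-1}e_j$. Since $2e_j$ is a difference of two sign vectors, some sign vector $u$ satisfies $\|P^{-1}u\|_\infty\ge\chi$. Write $u=\sum_it_ip_i$, where the $p_i$ are the columns of $P$. Then $-u$ and the vectors $\operatorname{sign}(t_i)\,p_i$ with $t_i\ne0$ form a circuit, in which $-u$ has weight $1/(1+\sum_i|t_i|)$. Thus $\rho_1(m)\le1/\chi$.

It remains to show that $\rho_2(m+2)\le2\rho_1(m)$. Take a circuit $Z$ and $u\in Z$ with $c_u=\rho_1(m)$. Let $\sigma_v$ denote the first coordinate of $v$. Replace each $v\in Z\setminus\{u\}$ by $(v,\sigma_v,\sigma_v)$, and replace $u$ by the three vectors
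$$(u,\sigma_u,-\sigma_u),\qquad(u,-\sigma_u,\sigma_u),\qquad(-u,\sigma_u,\sigma_u),$$
whose sum is $(u,\sigma_u,\sigma_u)$. In any linear relation between the new vectors, comparing each of the last two coordinates with the first shows that these three vectors have the same coefficient. The relation therefore comes from a relation on $Z$. So the new set is a circuit of $\{-1,+1\}^{m+2}$, and three of its weights equal $c_u/(1+2c_u)\le\rho_1(m)$. ∎
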